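# An Online Q(λ) with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q(λ) of Sutton, Mahmood, Precup and van Hasselt uses one vector of provisional weights to revise earlier updates when later actions change their importance. It is equivalent to its forward view when the weights are held fixed, and equivalence under online updating was left open. The true online methods found since then use different forward views. In this paper we settle the question for the original one. Exact online equivalence over $T$ steps requires storing order $T$ vectors. Equivalence to precision $\varepsilon$ at every step, however, requires only $O(\log T\,\log(T/\varepsilon))$ vectors, provided that no update overshoots its target. We derive such an algorithm, for state and action values and for general γ and λ. We also prove a lower bound that matches its memory up to an absolute constant, simultaneously in the dimension, the horizon, the precision, and the total step size open to revision. With implicit updates, a similar upper bound holds with high probability and with no bound on the importance-sampling ratios.

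## 1. Provisional weights and online updating

An off-policy learner does not know how much an update should count at the time it makes it. The proper weight depends on the importance-sampling ratios of actions not yet taken. Sutton, Mahmood, Precup and van Hasselt (2014) expressed this in an *interim forward view*, in which each error is reweighted as the data horizon advances. Their main theorems (Theorems 4 and 5 of the preliminary version) give equivalent backward views, an off-policy TD(λ) and a Q(λ), that become Monte Carlo algorithms at $\lambda=1$. The equivalence is offline, with every error evaluated at one fixed weight vector. They left the online case open.

Exact online equivalences are now known for several other forward views. True online TD(λ) covers the on-policy case (van Seijen & Sutton 2014, van Seijen et al. 2016, van Hasselt & Sutton 2015). Van Hasselt, Mahmood and Sutton (2014) proved a general equivalence theorem and applied it off-policy. Further off-policy algorithms of this kind were given by Mahmood and Sutton (2015) and White and White (2016).

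To our knowledge, in all of these only the *target* of an update depends on the horizon. The coefficient on the estimate being updated is fixed when the state is visited. Retrace (Munos et al. 2016) also puts its corrections in the target. WIS-LSTD(λ) (Mahmood, van Hasselt & Sutton 2014) does reweight whole errors, but it solves a least-squares system and needs quadratic memory.

Reweighting whole errors online is harder because a late action changes the effective *step sizes* of earlier updates. Suppose that a state with estimate zero is visited $m$ times with step size $\alpha$, that an action with ratio $x$ is then taken, and that the return is 1. Online Monte Carlo learning produces the estimate $1-(1-\alpha x)^m$. The provisional-weight algorithm produces only its linear part, $m\alpha x$. An online backward view must be ready to evaluate a polynomial of high degree at a point that it does not yet know.

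Our first contribution is a backward view that does this to any precision $\varepsilon$, at every one of $T$ time steps. It stores $O(N)$ vectors of the dimension $d$ of the features, where

$$
N=\Big(1+\frac{L}{\ln(2+L/K)}\Big)\ln\Big(2+\frac KL\Big),\qquad L=\ln\frac T\varepsilon, \tag{1}
$$

and $K\le T$ bounds the total step size open to revision. Our second contribution is a matching lower bound. The memory needed for online equivalence is

$$
\Theta\big(d\,\min\{T,N\}\big),
$$

and exact equivalence needs $\Theta(dT)$. Finally, we treat implicit updates, for which no condition on the ratios is required.

Several of our tools come from numerical analysis. Local expansions on geometrically growing intervals are used in fast multipole and fast Laplace transform methods (Greengard & Rokhlin 1987, Rokhlin 1988). Products of two logarithms are familiar from the numerical rank of structured matrices (Beckermann & Townsend 2017). The lower bound uses geometrically spaced nodes in the manner of Newman (1964), and the antipodal argument of DeVore, Howard and Micchelli (1989).

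## 2. An online off-policy forward view

The learner is given initial weights $\theta_0\in\mathbb R^d$. At each step $k=0,\dots,T-1$ it receives a step size $\alpha_k>0$, a feature vector $\phi_k$ with Euclidean norm $\|\phi_k\|\le1$, and the ratio $\rho_k=\pi(A_k|S_k)/b(A_k|S_k)$ of target to behavior probabilities. It then receives a reward $R_{k+1}$, parameters $\gamma_{k+1},\lambda_{k+1}\in[0,1]$, and a bootstrap value $V_{k+1}$, and it outputs $\theta_{k+1}$. We call these inputs a *stream*.

Like van Hasselt and Sutton (2015), we allow the bootstrap values to come from any source. For Q(λ) the natural choice is

$$
V_{k+1}=\theta_k^\top\sum_a\pi(a|S_{k+1})\,\phi(S_{k+1},a). \tag{2}
$$

Our equivalences hold stream by stream. They therefore cover control, where the policies depend on the learned weights.

Write $\beta_k=\gamma_k\lambda_k$ and $\eta_k=\beta_k\rho_k$. For action values, the interim error of Sutton et al. at time $k$ with horizon $t$ is a weighted sum of flat multi-step errors. Collecting terms, it equals $G_{k,t}-C_{k,t}\theta^\top\phi_k$, where $C_{k,t}$ is the total weight and $G_{k,t}$ is the weighted sum of returns. These satisfy $C_{t-1,t}=1$, $G_{t-1,t}=R_t+\gamma_tV_t$ and, for $1\le k<t$,

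$$
C_{k-1,t}=\ell_k(C_{k,t}),\qquad G_{k-1,t}=r_k(C_{k,t})+\eta_kG_{k,t}, \tag{3}
$$

where

$$
\ell_k(x)=1-\beta_k+\eta_kx,\qquad r_k(x)=\ell_k(x)R_k+\gamma_k(1-\lambda_k)V_k .
$$

Following van Seijen and Sutton (2014), we make this forward view online by letting each update see the result of the preceding ones:

$$
\theta_{0,t}=\theta_0,\qquad
\theta_{k+1,t}=\theta_{k,t}+\alpha_k\big(G_{k,t}-C_{k,t}\,\theta_{k,t}^\top\phi_k\big)\phi_k,\qquad
\theta^*_t=\theta_{t,t}. \tag{4}
$$

For state values the error has one more factor, $\rho_k$. We absorb it into $\alpha_k$ when it is positive, and replace $\phi_k$ by zero otherwise. Thus (4) covers both TD(λ) and Q(λ).

We measure how much is open to revision by a scalar trace:

$$
M_0=\alpha_0,\qquad M_k=\eta_kM_{k-1}+\alpha_k=\sum_{i=0}^k\alpha_i\eta_{i+1}\cdots\eta_k .
$$

Call a stream *$K$-bounded* if, for all $k<t\le T$,

$$
\alpha_kC_{k,t}\le1\qquad\text{and}\qquad M_kC_{k,t}\le K. \tag{5}
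$$

The first condition keeps each update from overshooting its target. It implies the second with $K=T$, because (3) gives

$$
C_{i,t}\ge\eta_{i+1}\cdots\eta_k\,C_{k,t}\qquad(i\le k<t). \tag{6}
$$

A much smaller $K$ is often available. For example, if $\alpha_k\le\alpha$ and $\eta_k\le q<1$ for all $k$, then the second condition holds with $K=\alpha/(1-q)^2$.

A backward view is *$\varepsilon$-equivalent* to the forward view on a stream if

$$
\|\theta_t-\theta_t^*\|\le\varepsilon B_t\quad\text{for all }t\le T,\qquad
B_t=\max_{1\le j\le t}\max\{\|\theta_0\|,|R_j|,|V_j|\}.
$$

Its *memory* is the largest number of reals that it carries from one step to the next, not counting the time index. To exclude packing many reals into one, we require the carried state to be continuous in $\theta_0$ and the feature vectors when the scalar inputs are fixed. Its computations are otherwise arbitrary. We also prove a lower bound in bits that needs no continuity.

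Throughout, $T\ge2$ and $0<\varepsilon\le1/2$. Until Section 7, $0<K\le T$.

## 3. Analysis of the forward view

By (3), the future affects updates $0,\dots,k$ only through the two numbers $x=C_{k,t}$ and $y=G_{k,t}$. Put $F_k(x)=I-\alpha_kx\phi_k\phi_k^\top$, so that

$$
\theta_{k+1,t}=F_k(x)\theta_{k,t}+\alpha_ky\phi_k. \tag{7}
$$

This is affine in $y$, which suggests keeping two vector-valued functions of $x$. Let $u_0(x)=F_0(x)\theta_0$ and $e_0(x)=\alpha_0\phi_0$, and define

$$
\begin{aligned}
u_k(x)&=F_k(x)\big[u_{k-1}(\ell_k(x))+r_k(x)\,e_{k-1}(\ell_k(x))\big],\\
e_k(x)&=\eta_kF_k(x)\,e_{k-1}(\ell_k(x))+\alpha_k\phi_k .
\end{aligned} \tag{8}
$$

We write $f_k=(u_k,e_k)$ and abbreviate (8) as $f_k=\mathcal B_kf_{k-1}$. The map $\mathcal B_k$ is affine. Its linear part, obtained by dropping the term $\alpha_k\phi_k$, is denoted $\mathcal A_k$.

**Theorem 1.** *For every stream and all $k<t$, we have $\theta_{k+1,t}=u_k(C_{k,t})+G_{k,t}\,e_k(C_{k,t})$. In particular,*

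$$
\theta_t^*=u_{t-1}(1)+(R_t+\gamma_tV_t)\,e_{t-1}(1). \tag{9}
$$

*Proof.* For $k=0$ this is (7). For $k\ge1$, the induction hypothesis and (3) give
$$
\theta_{k,t}=u_{k-1}(\ell_k(x))+(r_k(x)+\eta_ky)\,e_{k-1}(\ell_k(x)).
$$
Substitute this into (7) and compare with (8). □

Two earlier equivalences correspond to special cases. On-policy, $\ell_k(1)=1$, so only the values at $x=1$ are needed, and $e_k(1)$ is the dutch trace of true online TD(λ). To first order in the step sizes, $e_k$ is constant in $x$ and $u_k$ is affine, so three vectors suffice. With bootstrap values computed from $\theta_0$, the first-order term of (4) is exactly the offline update that Sutton et al. compute with their three vectors.

In general, however, the degree of $f_k$ grows with $k$, and the functions must be compressed.

## 4. Derivation of a compressed backward view

We keep Taylor polynomials of degree $n$ on a few disjoint intervals $[p,q)$, called *cells*. The cells move with the maps $\ell_k$. While a cell merely moves, its Taylor coefficients can be updated without further error. A polynomial is re-expanded about a new center only when its cell is cut into much smaller pieces.

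Fix a number $\sigma>0$ and an integer $\kappa\ge4$. At step $k$ define

$$
Z_k=\Big[0,\frac K{M_k}\Big],\qquad
W_k=\Big[-\frac{K+\sigma}{M_k},\frac{2K+\sigma}{M_k}\Big),\qquad
\omega_k\big([p,q)\big)=\frac{q-p}{p^++\sigma/M_k},
$$

where $p^+=\max\{p,0\}$. By (5), every $C_{k,t}$ lies in $Z_k$. We call $\omega_k$ the *relative width*. For an interval $J$, let $\Pi_Jg$ be the degree-$n$ Taylor polynomial of $g$ at the midpoint of $J$.

Each cell $J$ holds a pair of vector polynomials $\hat f_{k,J}$. After updating $M_k$, step $k$ of the backward view proceeds as follows.

1. **Move.** Replace each cell $I$ by $\ell_k^{-1}(I)$, which is $\mathbb R$ or empty if $\eta_k=0$. At $k=0$, start from $\mathbb R$. Discard the intervals that miss $Z_k$, and intersect the others with $W_k$.
2. **Cut.** While some interval has relative width greater than $1/\kappa$, cut it into $\kappa$ equal pieces and discard those that miss $Z_k$. The remaining intervals are the new cells. The old cell from which a new one came is its *parent*.
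3. **Update.** For each new cell $J$ with parent $I$, set $\hat f_{k,J}=\Pi_J\mathcal B_k\hat f_{k-1,I}$. At $k=0$, set $\hat f_{0,J}=\Pi_Jf_0$.
4. **Output.** Take the pair $(\hat u,\hat e)$ held by the cell containing 1, and set $\theta_{k+1}=\hat u(1)+(R_{k+1}+\gamma_{k+1}V_{k+1})\,\hat e(1)$.

**Lemma 1.** *The cells have the following properties.*

*(a) If $M_kC_{k,t}\le K$ for all $k<t$, then each $C_{k,t}$ lies in a cell $I_k$ of step $k$, and $I_{k-1}$ is the parent of $I_k$.*

*(b) Let $J$ have parent $I$. Either $J$ is uncut, in which case $\eta_k>0$ and $\ell_k(J)=I$, or $J$ resulted from a cut, in which case $\ell_k(J)\subseteq I$ and $|\ell_k(J)|\le|I|/\kappa$.*

*(c) There are at most $2+2\kappa^2\ln(1+K/\sigma)$ cells at each step.*

*Proof.* (a) By induction and (3), $C_{k,t}\in\ell_k^{-1}(I_{k-1})\cap Z_k$, and no point of $Z_k$ is discarded.

(b) Suppose that an interval meets $Z_k$ and is not contained in $W_k$. Its intersection with $W_k$ then has length at least $(K+\sigma)/M_k$ and left endpoint at most $K/M_k$. Its relative width is at least 1, so it is cut. Hence an uncut cell is the whole preimage of its parent. Any other cell lies within one of $\kappa$ equal pieces of a subinterval of that preimage.

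(c) We show by induction that all relative widths are at least $\omega_*=1/(\kappa(\kappa+1))$. An interval shortened by $W_k$ has relative width at least 1. For any other preimage of a cell $I=[p,q)$, the inequality $M_k\ge\eta_kM_{k-1}$ gives

$$
\omega_k(\ell_k^{-1}(I))=\frac{q-p}{(p-1+\beta_k)^++\eta_k\sigma/M_k}\ge\omega_{k-1}(I).
$$

Cutting an interval of relative width $\omega>1/\kappa$ gives pieces of relative width at least $(\omega/\kappa)/(1+\omega)\ge\omega_*$. This completes the induction.

A cell with negative left endpoint contains 0, so there is at most one. Let the other left endpoints be $0\le p_1<\dots<p_j\le K/M_k$. Disjointness gives
$$
p_{i+1}+\sigma/M_k\ge(1+\omega_*)(p_i+\sigma/M_k),
$$
so $(1+\omega_*)^{j-1}\le1+K/\sigma$. Finally, $\ln(1+\omega_*)\ge1/(\kappa^2+\kappa+1)\ge1/(2\kappa^2)$. □

## 5. Online equivalence of forward and backward views

Fix a $K$-bounded stream and a horizon $t$. The cells do not depend on $\theta_0$, the rewards or the bootstrap values, and both $\theta_t$ and $\theta_t^*$ are jointly linear in these inputs. We may therefore assume $B_t=1$.

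For $k<t$, let $x_k=C_{k,t}$ and let $I_k$ be the cell containing it. Let $D_k'\subset D_k$ be the closed complex discs about the midpoint of $I_k$ with radii $|I_k|$ and $\kappa|I_k|/2$. Lemma 1(b) gives

$$
\ell_k(D_k)=D_{k-1}\ \text{ if $I_k$ is uncut},\qquad
\ell_k(D_k)\subseteq D'_{k-1}\ \text{ otherwise}. \tag{10}
$$

Because $\omega_k(I_k)\le1/\kappa$, we also have

$$
|z-x_k|\le\kappa|I_k|\le x_k+\sigma/M_k\qquad(z\in D_k). \tag{11}
$$

For a pair of functions $g=(u,e)$, define

$$
|g(z)|_k=\max\{\|u(z)\|,\ \|e(z)\|/M_k\},\qquad \|g\|_k=\sup_{z\in D_k}|g(z)|_k .
$$

The next lemma bounds the growth of the recursion on these discs. Individual ratios do not appear in the bound.

**Lemma 2.** *Let $H=e^\sigma(1+T(3K+\sigma))$. Let $z_k\in D_k$ and put $z_{i-1}=\ell_i(z_i)$ for $i\le k$. Then, for every pair $g$ and every $j<k$,*

$$
|f_k(z_k)|_k\le H,\qquad
|(\mathcal A_k\cdots\mathcal A_{j+1}g)(z_k)|_k\le H\,|g(z_j)|_j .
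$$

*Proof.* Put $q_i=\alpha_i\eta_{i+1}\cdots\eta_k$, so that $\sum_{i\le k}q_i=M_k$. We have $\alpha_i(z_i-x_i)=q_i(z_k-x_k)$. By (5) and (6), $q_ix_k\le\alpha_ix_i\le1$.

The matrix $F_i(z_i)$ is normal, and its only eigenvalue that can differ from 1 is $1-c_i\alpha_iz_i$, where $c_i=\|\phi_i\|^2\le1$. By (11),

$$
|1-c_i\alpha_iz_i|\le1-c_i\alpha_ix_i+c_iq_i(x_k+\sigma/M_k)\le1+\sigma q_i/M_k .
$$

With $\nu_i=\max\{1,\|F_i(z_i)\|\}$, it follows that

$$
\nu_0\nu_1\cdots\nu_k\le e^\sigma. \tag{12}
$$

Next, $z_{i-1}\in D_{i-1}$ by (10), and $\gamma_i(1-\lambda_i)\le1-\beta_i\le x_{i-1}$. Hence (11) gives

$$
M_{i-1}|r_i(z_i)|\le M_{i-1}(|z_{i-1}|+x_{i-1})\le3K+\sigma .
$$

Suppose that a pair has value $(u,e)$ at $z_{i-1}$, and that its image under $\mathcal A_i$ has value $(u',e')$ at $z_i$. Using $\eta_iM_{i-1}\le M_i$, we get

$$
\frac{\|e'\|}{M_i}\le\nu_i\frac{\|e\|}{M_{i-1}},\qquad
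\|u'\|\le\nu_i\Big(\|u\|+(3K+\sigma)\frac{\|e\|}{M_{i-1}}\Big).
$$

Iterating and applying (12) proves the second claim. For the first, induction in (8) gives
$$
\|e_i(z_i)\|\le M_i\,\nu_0\cdots\nu_i,\qquad \|u_i(z_i)\|\le(1+i(3K+\sigma))\,\nu_0\cdots\nu_i .\qquad\square
$$

**Lemma 3.** *Let $E=4(1+2K)\,TH^2(2/\kappa)^{n+1}$. If $E\le1$, then $\|\theta_t-\theta_t^*\|\le E$.*

*Proof.* Write $\Pi_k$ for $\Pi_{I_k}$ and put $\tau=2(2/\kappa)^{n+1}$. The hypothesis implies $2TH\tau\le1$. The radii of $D_k'$ and $D_k$ have ratio $2/\kappa\le1/2$. Cauchy's estimates therefore give, for any pair $g$ analytic near $D_k$,

$$
|(\Pi_kg-g)(z)|_k\le\tau\|g\|_k\qquad(z\in D'_k). \tag{13}
$$

Define auxiliary functions that are truncated only at cuts:

$$
g_0=f_0,\qquad
g_k=\begin{cases}\mathcal B_kg_{k-1}&\text{if $I_k$ is uncut},\\ \mathcal B_k\Pi_{k-1}g_{k-1}&\text{otherwise.}\end{cases}
$$

We claim that the stored pair is $\hat f_{k,I_k}=\Pi_kg_k$. At a cut this follows directly from the induction hypothesis. At an uncut step, $\ell_k$ maps midpoint to midpoint. The Taylor coefficients of $\mathcal B_kg$ through degree $n$ then depend only on those of $g$ through degree $n$. Thus $\Pi_k\mathcal B_k\Pi_{k-1}=\Pi_k\mathcal B_k$, and the claim follows.

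Subtracting the recursions for $g_k$ and $f_k$ gives

$$
g_k-f_k=\sum_{1\le j\le k:\ I_j\text{ cut}}\mathcal A_k\cdots\mathcal A_j\,(\Pi_{j-1}g_{j-1}-g_{j-1}).
$$

When the left side is evaluated in $D_k$, (10) shows that the $j$th truncation error is evaluated in $D'_{j-1}$. Lemma 2 and (13) give
$$
\|g_k-f_k\|_k\le H\tau\sum_{j<k}\|g_j\|_j .
$$
Since $\|f_k\|_k\le H$ and $2TH\tau\le1$, induction yields

$$
\|g_k-f_k\|_k\le2kH^2\tau\le H,\qquad \|g_k\|_k\le2H .
$$

Now take $k=t-1$, so that $x_k=1\in D'_k$ and $M_k\le K$. By (13),
$$
|(\Pi_kg_k-f_k)(1)|_k\le2H\tau+2kH^2\tau\le2TH^2\tau .
$$
Since $|R_t+\gamma_tV_t|\le2$, equation (9) gives $\|\theta_t-\theta^*_t\|\le(1+2K)\,2TH^2\tau=E$. □

It remains to choose the parameters. With $L$ and $N$ as in (1), let

$$
\sigma=L,\qquad \kappa=\big\lceil4+\sqrt{L/K}\,\big\rceil,\qquad n=\big\lceil 12L/\ln(\kappa/2)\big\rceil. \tag{14}
$$

**Theorem 2.** *With the parameters (14), the backward view of Section 4 is $\varepsilon$-equivalent to the online forward view (4) on every $K$-bounded stream. It uses $O(dN)$ memory and $O(dN\log(2+N))$ arithmetic operations per step.*

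*Proof.* We have $K\le T\le e^L/2$, $L\le e^L/2$ and $e^L\ge4$. Hence $H\le e^{4L}$ and $4(1+2K)T\le e^{3L}$. This gives $E\le e^{11L}e^{-12L}\le\varepsilon$, and Lemma 3 proves the equivalence.

Since $\kappa^2\le50+2L/K$, Lemma 1(c) allows at most $6+100\ln(1+K/L)$ cells. Each holds two endpoints and $2(n+1)$ vectors. Since $(\kappa/2)^4\ge2+L/K$, we have $n\le1+48L/\ln(2+L/K)$. The memory is therefore $O(dN)$. For fixed scalar inputs, the stored coefficients are polynomial in $\theta_0$ and the features, and hence continuous.

Updating a cell takes $O(dn)$ operations and at most $2d$ shifts of the center of a scalar polynomial. A shift in degree $n$ takes $O(n\log(2+n))$ operations (Aho, Steiglitz & Ullman 1975).

After the move, no interval is longer than $(3K+2L)/M_k$, so cutting takes $O(\log(2+K/L))$ rounds. Only the surviving pieces, which are consecutive, need to be listed, and each contains a final cell. Cutting thus costs $O(\log^2(2+K/L))=O(N)$ operations. □

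Theorem 2 compares the two views on the same bootstrap values. One can also compare with the weights $\bar\theta_t$ of a forward view that computes (2) from its own past weights.

**Corollary 1.** *Let the two views receive the same $K$-bounded stream, except that each computes its bootstrap values from its own weights, using a fixed target policy.*

*(a) If $\lambda_k=1$ for all $k$, then $\|\theta_t-\bar\theta_t\|\le\varepsilon B_t$ whenever $\gamma_t=0$.*

*(b) With tabular features and arbitrary $\lambda_k$, $\|\theta_t-\bar\theta_t\|_\infty\le t\varepsilon B_t$ for all $t$.*

*Here $B_t$ refers to the stream of the backward view.*

*Proof.* (a) No $G_{k,t}$ involves a bootstrap value, so $\bar\theta_t=\theta^*_t$.

(b) By (3), the coefficients of the bootstrap values in $G_{k,t}$ are nonnegative and sum to at most $C_{k,t}$. Each update replaces one entry $v$ by $(1-\alpha_kC_{k,t})v+\alpha_kG_{k,t}$. So $\|\theta_t^*-\bar\theta_t\|_\infty$ is at most the largest difference in bootstrap values. By (2), this is at most $\max_{j<t}\|\theta_j-\bar\theta_j\|_\infty$. Apply Theorem 2 and induction. □

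Part (a) extends the Monte Carlo equivalence of Sutton et al. to online updating. In part (b), replacing $\varepsilon$ by $\varepsilon/T$ removes the factor $t$ and at most doubles $L$.

## 6. Optimality of the backward view

We now hide $n$ arbitrary vectors in the first part of an episode, in such a way that a single later ratio selects one of them for output. The backward view must then remember them all. Put

$$
m=\min\{\lfloor T/2\rfloor,\lfloor e^{L/100}\rfloor\},\qquad K'=\min\{K,m\},\qquad a=\frac{K'}{2m}.
$$

A *selector of size $n$* consists of points $s_1,\dots,s_n\in(0,a]$ and real polynomials $P_i(z)=\sum_{k<m}P_{i,k}z^k$, for $i=1,\dots,n$, such that

$$
|P_{i,k}|\le e^{L/10},\qquad s_jP_i(1-s_j/4)=\mathbf 1\{i=j\}. \tag{15}
$$

The $P_i$ are linearly independent, so $n\le m$.

**Lemma 4.** *Let $d\ge2$ and $L\ge3$, and suppose that a selector of size $n$ exists. Then any vectors $v_1,\dots,v_n$ in the unit ball of $\mathbb R^{d-1}$ determine $n$ streams, each $K$-bounded with $B_T=1$, that have the following properties.*

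*(a) The first $m$ steps are common to all the streams. Their features are continuous in $(v_i)$, and their scalar inputs do not depend on $(v_i)$.*

*(b) The remaining steps do not depend on $(v_i)$.*

*(c) On stream $j$, a fixed linear map takes any vector within $\varepsilon$ of $\theta_T^*$ to within $4e^{-L/2}$ of $v_j$.*

*Proof.* Let $\psi_k=e^{-L/2}\sum_iP_{i,k}v_i$. Then $\|\psi_k\|\le\zeta$, where $\zeta=me^{-2L/5}$ satisfies $m\zeta\le e^{-L/3}<1/2$.

Take $\theta_0=0$, all $V_k=0$ and all $\lambda_k=1$. Take $\gamma_k=1$, except that $\gamma_T=0$. Let $\alpha=\min_is_i$, and set

$$
(\alpha_k,\phi_k,R_{k+1})=\begin{cases}\big(\alpha,\ (1/2,\psi_k),\ 0\big)&k<m,\\ \big(K/(2T),\ 0,\ 1\big)&k\ge m.\end{cases}
$$

On stream $j$, let $s=s_j$ and $\rho_m=s/\alpha\ge1$, and let all other ratios be 1. Properties (a) and (b) are immediate.

For $k<m$ we have $C_{k,t}\in\{1,s/\alpha\}$, so $\alpha_kC_{k,t}\le s\le1/2$ and $M_kC_{k,t}\le ms\le K/2$. For $k\ge m$ we have $C_{k,t}=1$, $\alpha_k\le1/2$ and $M_k\le ms+K/2\le K$. The stream is therefore $K$-bounded.

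For $k<m$, $\alpha_kC_{k,T}=s$ and $\alpha_kG_{k,T}=s(T-m)$. Thus $\theta_T^*=(T-m)\vartheta_m$, where

$$
\vartheta_0=0,\qquad \vartheta_{k+1}=\vartheta_k+s\delta_k\phi_k,\qquad \delta_k=1-\vartheta_k^\top\phi_k .
$$

Since $\|I-s\phi_k\phi_k^\top\|\le1$, we have $\|\vartheta_k\|\le k$, and so $|\delta_k|\le m$ for $k<m$.

Write $\vartheta_k=(c_k,w_k)$ with $c_k$ scalar. Then $w_k=s\sum_{i<k}\delta_i\psi_i$, so $|\psi_k^\top w_k|\le m^2\zeta^2$. The numbers $h_k=1-c_k/2$ satisfy

$$
h_0=1,\qquad h_{k+1}=(1-s/4)h_k+(s/4)\,\psi_k^\top w_k,\qquad \delta_k=h_k-\psi_k^\top w_k .
$$

It follows that $|h_k-(1-s/4)^k|\le m^2\zeta^2$ and $|\delta_k-(1-s/4)^k|\le2m^2\zeta^2$. By (15),
$$
s\sum_{k<m}(1-s/4)^k\psi_k=e^{-L/2}v_j .
$$
Consequently,

$$
\|w_m-e^{-L/2}v_j\|\le2(m\zeta)^3\le2e^{-L}.
$$

Given a vector within $\varepsilon$ of $\theta^*_T$, drop its first coordinate and multiply by $e^{L/2}/(T-m)$. Since $\varepsilon/(T-m)\le2e^{-L}$, the result is within $4e^{-L/2}$ of $v_j$. □

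Each of these streams is a single Monte Carlo episode with at most one ratio different from 1. That ratio is at least 1, so the target policy can be deterministic, as in Q-learning. The zero bootstrap values then agree with those the forward view would compute for itself, because $\theta^*_t=0$ for $t\le m$ and the later features vanish.

We construct selectors in two ways, one for each factor in (1).

**Lemma 5.** *If $n=\min\{\lfloor T/2\rfloor,\lfloor L/(100\ln(2+L/K))\rfloor\}$ is positive, then there is a selector of size $n$.*

*Proof.* We have $n\le L$, and $n\le m$ because $e^y\ge y/\ln2$. Let $h=\lfloor m/n\rfloor\ge m/(2n)$ and $\mu=1-(1-a/4)^h$. From $ah/4\ge K'/(16n)$ and $1-e^{-y}\ge y/(1+y)$ we obtain

$$
1/\mu\le1+16n/K'\le16(2+L/K).
$$

Choose $s_j\in(0,a]$ with $(1-s_j/4)^h=1-j\mu/n$. Bernoulli's inequality gives $hs_j/4\ge\mu/n$, so $1/s_j\le m/\mu$.

Let $Q_i$ be the Lagrange basis polynomials for the nodes $1-j\mu/n\in[0,1]$. The absolute values of the coefficients of $Q_i$ sum to at most

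$$
\frac{2^{n-1}}{(\mu/n)^{n-1}(i-1)!\,(n-i)!}\le\frac{(4n/\mu)^{n-1}}{(n-1)!}\le(4/\mu)^{n-1}e^n .
$$

Set $P_i(z)=Q_i(z^h)/s_i$. This has degree less than $m$ and satisfies the interpolation condition in (15). Its coefficients are bounded by
$$
m(4e/\mu)^n\le m(2+L/K)^{9n}\le e^{L/10}.\qquad\square
$$

**Lemma 6.** *There are absolute constants $C_0,c_0>0$ such that, if $K\ge C_0L$, then there is a selector of size at least $c_0L\ln(2+K/L)$.*

*Proof.* Since $L\ge\ln T\ge\ln K\ge\ln C_0$, we may assume that $L$ is large. Let
$$
n=\big\lfloor(L/100)\ln(K'/(16L))\big\rfloor\le m .
$$
We have $K'\ge\min\{K/3,\lfloor e^{L/100}\rfloor\}$ and $\ln(2+K/L)\le L$. For large $C_0$, therefore, $\ln(K'/(16L))\ge\frac1{200}\ln(2+K/L)$, and $n$ has the required size.

Put $\Delta=100/L$, and for $j=1,\dots,n$ define

$$
t_j=\frac Lm\,e^{j\Delta}\le\frac a8,\qquad z_j=\frac{1-t_j}{1+t_j},\qquad s_j=4(1-z_j).
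$$

Then $4/m\le s_j\le a$ and $z_j^m\le e^{-2mt_j}\le e^{-2L}$. Consider the rational functions

$$
Q_i(z)=\prod_{j\ne i}\frac{z-z_j}{1-z_jz}\cdot\frac{1-z_jz_i}{z_i-z_j},
$$

which satisfy $Q_i(z_j)=\mathbf 1\{i=j\}$. On the closed unit disc, each first factor is analytic and has modulus at most 1. Each second factor has modulus $(t_i+t_j)/|t_i-t_j|=\coth(|i-j|\Delta/2)$. On that disc, therefore,

$$
\ln|Q_i(z)|\le2\sum_{l\ge1}\ln\coth\frac{l\Delta}2\le\frac2\Delta\int_0^\infty\ln\coth\frac y2\,dy=\frac{\pi^2}{2\Delta}\le\frac L{20}.
$$

The Taylor coefficients of $Q_i$ at 0 are thus bounded by $e^{L/20}$.

Let $\tilde Q_i$ consist of the terms of degree less than $m$. Then $\tilde Q_i(z_j)=\mathbf 1\{i=j\}+X_{ij}$, where

$$
|X_{ij}|\le e^{L/20}\frac{z_j^m}{1-z_j}\le me^{L/20-2L}\le\frac1{2n}.
$$

So $Y=(I+X)^{-1}$ exists and has absolute row sums at most 2. The polynomials $P_i=s_i^{-1}\sum_lY_{il}\tilde Q_l$ satisfy the interpolation condition. Their coefficients are bounded by $(m/2)e^{L/20}\le e^{L/10}$. □

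**Theorem 3.** *Let $d\ge2$, $T\ge2$, $0<K\le T$ and $0<\varepsilon\le1/2$. The following hold with absolute constants.*

*(a) The least memory of a backward view that is $\varepsilon$-equivalent to (4) on all $K$-bounded streams is $\Theta(d\min\{T,N\})$.*

*(b) Exact equivalence on these streams requires memory at least $(d-1)\lfloor T/2\rfloor$.*

*(c) Suppose that $\min\{T,N\}$ exceeds a sufficiently large constant. Any randomized algorithm with finite memory that achieves $\|\theta_T-\theta_T^*\|\le\varepsilon B_T$ with probability at least $2/3$ on each $K$-bounded stream needs $\Omega(dL\min\{T,N\})$ bits.*

*Proof.* (a) The upper bound follows from Theorem 2, or from storing the stream when $T<N$. For the lower bound we use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a $D$-dimensional normed space to $\mathbb R^{D-1}$ takes equal values at some antipodal pair.

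First let all features, rewards and bootstrap values be zero, with unit ratios and step sizes $K/T$. Let $\theta_0$ range over the unit sphere. Then $\theta^*_T=\theta_0$, and no output is within $1/2$ of both $\theta_0$ and $-\theta_0$. The memory is therefore at least $d$.

Next suppose that Lemma 5 or 6 supplies a selector of size $n\ge1$. In either case $L\ge69$, if $C_0$ is large enough. Apply Lemma 4 on the sphere $\max_i\|v_i\|=1$ of $\mathbb R^{n(d-1)}$. If the memory were less than $n(d-1)$, then some $(v_i)$ and $(-v_i)$ would leave the same state after $m$ steps.

Choose $j$ with $\|v_j\|=1$ and continue with stream $j$. The common output yields a vector within $4e^{-L/2}<1$ of both $v_j$ and $-v_j$, which is impossible. So the memory is at least $n(d-1)$.

If $K<C_0L$, then the second factor in (1) is bounded, and Lemma 5 together with the bound $d$ proves (a). If $K\ge C_0L$, then the first factor is $O(L)$, and Lemma 6 proves (a).

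(b) An exactly equivalent algorithm is $\varepsilon$-equivalent for every $\varepsilon$. For small enough $\varepsilon$, Lemma 5 gives $n=\lfloor T/2\rfloor$.

(c) The two lemmas now give a selector of size $n=\Omega(\min\{T,N\})$. By a volume comparison, the unit ball of $\mathbb R^{d-1}$ contains a set $\mathcal V$ of at least $(e^{L/2}/8)^{d-1}$ points at mutual distances greater than $8e^{-L/2}$.

Draw the $v_i$ independently and uniformly from $\mathcal V$. By Lemma 4, each $v_j$ can be recovered with probability at least $2/3$ from the state after $m$ steps and the algorithm's random seed. By Fano's inequality, the mutual information between $v_j$ and that state, given the seed, is at least $\frac23\log_2|\mathcal V|-1$. Because the $v_j$ are independent, the state has at least
$$
n\big(\tfrac23\log_2|\mathcal V|-1\big)=\Omega(ndL)
$$
bits. □

Three cases illustrate the result.

- If nothing is assumed beyond the absence of overshooting, then $K=T$. Any constant or inverse-polynomial precision takes $\Theta(\log^2T)$ vectors.
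- If $K$ is constant, then the same precision takes $\Theta(\log T/\log\log T)$ vectors.
- If $K\le\varepsilon/T$, then a constant number suffices, as in the offline theory.

## 7. Unrestricted importance-sampling ratios

When products of ratios are large, the updates (4) themselves can overshoot. A standard remedy for large importance weights is to make the update implicit (see Karampatziakis & Langford 2011):

$$
\theta_{k+1,t}=\theta_{k,t}+\alpha_k\big(G_{k,t}-C_{k,t}\,\theta_{k+1,t}^\top\phi_k\big)\phi_k. \tag{16}
$$

This agrees with (4) to first order in the step sizes, so it is an online version of the same offline forward view.

The derivation needs two changes. We redefine $F_k(x)=(I+\alpha_kx\phi_k\phi_k^\top)^{-1}$, and we replace the term $\alpha_k\phi_k$ by $\alpha_kF_k(x)\phi_k$, both in (8) and in $e_0$. Theorem 1 then holds for (16) with the same proof. We run the backward view with $\sigma=1/2$ and $\kappa=4$. If no cell contains 1, it outputs zero.

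**Theorem 4.** *Consider TD(λ) or Q(λ) with step size $\alpha\le1$ in any environment. The policies and the parameters $\gamma_k,\lambda_k$ may depend arbitrarily on the history before $A_k$ is drawn. Let $0<\delta\le1/2$ and $K=2T^2/\delta$. For a suitable degree $n$, the modified backward view stores*

$$
O\Big(\log\frac T\delta\ \log\frac T{\varepsilon\delta}\Big)
$$

*vectors and, with probability at least $1-\delta$, is $\varepsilon$-equivalent to (16).*

*Proof.* Given the history before $A_k$, the ratio $\rho_k$ has mean at most 1. For both state and action values, $\alpha_k\le1+\rho_k$. Hence $\mathbb E M_k\le2(k+1)\le2T$. From (3),

$$
C_{k,t+1}-C_{k,t}=\eta_{k+1}\cdots\eta_{t-1}\,\beta_t(\rho_t-1).
$$

Thus $(M_kC_{k,t})_{t>k}$ is a nonnegative supermartingale with initial value $M_k$. By Ville's maximal inequality, the probability that it ever exceeds $K$ is at most $2T/K$. A union bound over $k$ shows that the second condition in (5) holds with probability at least $1-\delta$. Assume that it does.

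Lemma 1, (10) and (11) use only this condition. Every cell lies to the right of $-1/(4M_k)$, and $\alpha_k\le M_k$, so the Taylor polynomials in the update step exist. In the notation of Lemma 2,

$$
\operatorname{Re}(\alpha_iz_i)\ge\alpha_ix_i-q_i\Big(x_k+\frac1{2M_k}\Big)\ge-\frac{q_i}{2M_k}\ge-\frac12 .
$$

Hence $f_k$ and the functions $g_k$ of Lemma 3 are analytic near $D_k$, and
$$
\nu_i\le\big(1-q_i/(2M_k)\big)^{-1}\le e^{q_i/M_k}.
$$
This gives $\nu_0\cdots\nu_k\le e$ in place of (12), which was the only step that used the first condition in (5).

The bound $\|e_i(z_i)\|\le M_i\nu_0\cdots\nu_i$ still follows by induction, now from $\|e_i(z_i)\|\le\nu_i(\eta_i\|e_{i-1}(z_{i-1})\|+\alpha_i)$. Lemmas 2 and 3 therefore hold with $H=e(1+T(3K+1/2))$.

Take $n=\lceil\log_2(4(1+2K)TH^2/\varepsilon)\rceil$, which is $O(\log(T/(\varepsilon\delta)))$. Then $E\le\varepsilon$. By Lemma 1(c), there are at most $2+32\ln(1+2K)$ cells. □

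## 8. Conclusion and future work

We have determined the memory needed to carry the equivalence theorems of Sutton et al. (2014) over to online updating. Exact equivalence costs as much as storing the trajectory, up to a constant. Equivalence to any inverse-polynomial precision costs polylogarithmically many vectors, and our backward view uses the optimal number up to a constant.

The results have limits. The algorithm is given $T$, $K$ and $\varepsilon$ in advance, and it is analyzed in exact arithmetic. We have not optimized its constants or tested it empirically. Our lower bound concerns the explicit updates (4), and we do not claim that Theorem 4 is optimal for implicit ones.

Equivalence also does not imply convergence. With general linear features and $\lambda<1$, off-policy bootstrapping can be unstable, so two learners that each bootstrap from their own nearly equal weights may drift apart. Combining the present construction with gradient corrections is a natural next step.
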